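# The Exact Price of Transferring a Soft Constraint as a Reward Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint inferred from an expert can be carried to a new task in two forms. Inverse Constrained Reinforcement Learning (ICRL) carries a cost function. Inverse Reward Correction (IRC) carries a term that is added to the new reward. Corrections are known to be unsafe on some tasks, which leaves a quantitative question: *how much reward must a correction give up to be safe on all of them?*

We answer it for finite discounted problems with returns normalized to $[0,1]$, assuming that every target has a zero-cost policy. For one soft constraint, we redraw a uniformly scaled penalty in each episode. This meets the expected-cost budget under arbitrary changes of reward and dynamics and loses at most $1/4$. In the worst case, no distribution over corrections does better. With at most $n$ distinct corrections, the minimax loss is exactly $1/(4\cos^2\frac{\pi}{n+2})$. With an $\eta$-optimal planner it is $1/4+\Theta(\eta^{2/3})$.

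With $k$ constraints, a safe correction earns $v^2/k$ when the constrained optimum is $v$ and $v\le k/2$, and the constant $1/k$ is optimal. Finally, under fixed dynamics, a single nontrivial soft constraint transfers without loss if and only if deterministic stationary policies have only two distinct expected costs.

## 1 Introduction

Safety requirements are often easier to demonstrate than to specify, so it is natural to infer them from an expert and reuse them. ICRL represents them by a cost function (Malik et al., 2021). IRC merges the cost and its Lagrange multiplier into an additive correction of the reward (Li et al., 2023; Hugessen et al., 2024). A correction is convenient because each new task can then be handed to an unconstrained planner.

Yue et al. (2025) show that this convenience has a cost. Their Theorem 5.3 gives conditions under which a change of reward or dynamics offsets a correction and makes the policy unsafe. Their Appendix B.8.2 extends the discussion to soft constraints. They also ask for necessary and sufficient conditions for transfer under arbitrary rewards and dynamics.

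Their results identify corrections that fail. They do not determine how well the *best* correction performs, and hence how large the advantage of ICRL can be. We determine this by giving both representations the true constraint. Transferring it as a cost is then safe and optimal, so any loss is due to the representation alone. We consider two aspects.

**The price of safety.** A correction is fixed before the target is known and receives no feedback from it. We allow it to be redrawn in each episode, since optimal policies under soft constraints generally randomize too. This matters greatly. A safe deterministic correction can lose almost the entire reward range, whereas a coin flip between two corrections loses at most half of it.

**Transfer without loss.** Under fixed dynamics, a large penalty reproduces a hard constraint for every bounded reward. We determine which soft constraints can be reproduced in the same sense.

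**Contributions.** The first four items assume normalized returns and a zero-cost policy in every target.

- For one constraint, we prove that the minimax regret of safe corrections is $1/4$. The upper bound allows arbitrary rewards and dynamics. The lower bound needs only two states, two actions and a change of reward (Theorems 4.1 and 4.2).
- We find the exact minimax regret with $n$ corrections, for every $n$ (Theorem 5.1).
- We show that a planning error $\eta$ adds $\Theta(\eta^{2/3})$ to the minimax regret (Theorem 5.2).
- With $k\ge2$ constraints, we show that the best guarantee proportional to $v^2$ is $v^2/k$ (Theorems 4.1 and 5.3).
- For fixed dynamics and arbitrary rewards, we characterize transfer without loss (Theorem 6.1).

| Correction and planner | Minimax regret |
|---|---|
| One correction | $1$ |
| Two corrections | $1/2$ |
| $n$ corrections | $1/(4\cos^2\frac{\pi}{n+2})$ |
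| Any distribution | $1/4$ |
| Any distribution, $\eta$-optimal planner | $1/4+\Theta(\eta^{2/3})$ |
| Any distribution, $k\ge 2$ constraints | between $1-2/k$ and $1-1/k$ |

*Table 1: Suprema over all problems, including their sizes, discount factors and positive budgets. Unless stated otherwise, there is one constraint and planning is exact.*

## 2 Related Work

**Rewards in place of constraints.** The closest results, besides those of Yue et al. (2025), are Propositions 1 and 2 of Lindner et al. (2024). They show that inferred rewards can have unsafe optimal policies, and that two experts with a common constraint need not admit a common penalty. Calvo-Fullana et al. (2024) show that fixed weighted rewards can fail to induce constrained behavior. Schlaginhaufen & Kamgarpour (2023) study identifiability and transfer of rewards in the presence of constraints.

More recently, Zimmer et al. (2026) show that no constant multiplier reproduces their worst-case constrained objective. Chen et al. (2026) observe that penalty weights tuned for building control do not transfer. For avoiding failure states, sufficient penalties are studied by Massiani et al. (2023) and Nangue Tasse et al. (2023). We know of no earlier determination of the least loss under a soft constraint.

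**Mixtures and random prices.** Lagrangian methods often return a mixture of unconstrained solutions (Le et al., 2019). They choose their multipliers from costs measured in the task being solved, whereas ours are chosen in advance. The comparison resembles that of prices and quantities in Weitzman (1974). Bergemann & Schlag (2008) use random prices to minimize regret in revenue. Averages of randomly perturbed linear optimizers appear in Berthet et al. (2020).

**Borrowed tools.** Uniform random prices go back to Becker et al. (1964), and we analyze them with the envelope identity (Milgrom & Segal, 2002). The trigonometric sequence in Section 5.1 comes from the classical theory of chain sequences (Chihara, 1978). The convexity step for several constraints is the one used to average dependent p-values (Rüschendorf, 1982; Vovk & Wang, 2020). We prove the forms we need.

## 3 Preliminaries and Problem Formulation

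**Constrained Markov Decision Process (CMDP).** A *problem* consists of finite sets $\mathcal S$ and $\mathcal A$, an initial distribution $\mu_0$, a discount factor $\gamma\in[0,1)$, costs $c_1,\dots,c_k\in[0,1]^{\mathcal S\times\mathcal A}$ and budgets $b_1,\dots,b_k>0$. When $k=1$ we write $c$ and $b$. A *target* is a transition law $P$ together with a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$.

**Occupancy measures.** A policy has occupancy measure
$$\mu(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).$$
These measures form the polytope
$$\mathcal Q_P=\{\mu\ge0:(E-\gamma P)^\top\mu=(1-\gamma)\mu_0\},$$
where $(EV)(s,a)=V(s)$. Its vertices are the occupancy measures of deterministic stationary policies (Altman, 1999). The safe set and the constrained optimum are
$$\mathcal K_P=\{\mu\in\mathcal Q_P:\langle c_j,\mu\rangle\le b_j\ \text{for all }j\},\qquad v=\max_{\mu\in\mathcal K_P}\langle r,\mu\rangle.$$
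Thus a budget is $1-\gamma$ times the threshold $\epsilon$ of Yue et al. (2025).

**Assumption 3.1.** *(Fallback policy).* In every target, some policy has zero expected cost for all constraints. This policy need not be known, and it may depend on the target.

**Definition 3.2.** *(Correction and response).* A *correction* is a random vector $\Delta\in\mathbb R^{\mathcal S\times\mathcal A}$ whose law may depend on the problem but not on the target. A *response* on a target is a measurable choice
$$\mu_\Delta\in\arg\max_{\mu\in\mathcal Q_P}\langle r+\Delta,\mu\rangle.$$
Its reward and costs are those of $\bar\mu=\mathbb E\mu_\Delta$.

The measure $\bar\mu$ is realized by drawing $\Delta$ at the start of each episode. It is also realized by the stationary policy $\pi(a|s)\propto\bar\mu(s,a)$.

**Definition 3.3.** *(Safety and regret).* A correction is *safe* if $\bar\mu\in\mathcal K_P$ for every target satisfying Assumption 3.1 and every response. Its *regret* is the supremum of $v-\langle r,\bar\mu\rangle$ over these targets and responses. The *minimax regret* is the supremum over problems of the infimum of the regret over safe corrections.

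This is the usual expected-cost notion of safety. An individual draw may exceed the budget. Our lower bounds place no restriction on the size, sign or form of $\Delta$. All proofs are in Appendix A.

## 4 Safe Corrections: A Formal Study of Minimax Regret

### 4.1 Matching Upper and Lower Bounds

For $m\ge1$ and $v\in[0,1]$, define
$$\phi_m(v)=\begin{cases}v^2/m,&v\le m/2,\\ v-m/4,&v\ge m/2.\end{cases}$$
Note that $\phi_m(v)\ge v-m/4$ in both cases.

**Theorem 4.1.** *(Uniformly scaled penalty). Let $U$ be uniform on $[0,1]$. The correction*
$$\Delta=-U\sum_{j=1}^k c_j/b_j$$
*is safe. On every target satisfying Assumption 3.1, every response earns at least $\phi_k(v)$. In particular, the regret is at most $1/4$ for $k=1$ and at most $1-1/k$ for $k\ge2$.*

Intuitively, the corrected optimal value falls as the penalty grows, at a rate equal to the cost incurred. It can fall by at most one in total. A target may offset a particular penalty, but it cannot make the average cost exceed the budget.

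**Theorem 4.2.** *(Lower bound under a change of reward). Let $N\ge2$ be even, $0<b\le1/N$ and $\gamma\in[0,1)$. There is a problem with one constraint, $N$ states and $N/2+1$ actions, and a deterministic transition law, with the following property. For every correction that is safe for all rewards under this law, and every*
$$v\in\{1/N,2/N,\dots,1/2\}\cup[1/2,1],$$
*some reward has constrained optimum $v$ and a response earning at most $\phi_1(v)$.*

The case $N=2$ shows the obstruction. Take two equally likely absorbing states, each with a risky action of cost $2b$. If both risky actions are rewarded, safety forces one of them to be taken with probability at most $1/2$. Now reward only that one. Always taking it has become safe and earns $1/2$. The planner's decision in that state is unchanged, so it earns at most $1/4$. A constraint can move unused budget between states, and a correction cannot do so here.

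**Corollary 4.3.** *Among problems with one constraint and budget $b$, the minimax regret is $1/4$ for $0<b\le1/2$ and $b(1-b)$ for $1/2\le b\le1$.*

**Discussion.** The worst-case loss does not vanish as the budget tends to zero, although a hard constraint under fixed dynamics has no loss. Also, allowing the dynamics to change does not increase the worst-case loss beyond what a change of reward already causes.

### 4.2 Consequences for the IRC Solver

An IRC solver returns a correction that makes the expert optimal in the source environment. Keeping this requirement during transfer can be very costly.

**Proposition 4.4.** *For $0<b\le1/2$, there are a two-state problem and a source environment with the following property. Every safe correction that almost surely makes the source expert optimal has regret at least $1-b$.*

For an entropy-regularized expert, the solver's output can instead be rescaled. This needs no knowledge of the cost or the budget. Here *soft-optimal* means satisfying the soft Bellman equations in every state, at a fixed temperature $\alpha>0$.

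**Corollary 4.5.** *Fix $P$ and one constraint with $b>\min_{\mathcal Q_P}\langle c,\cdot\rangle$. Suppose the expert is soft-optimal for $r^0-\lambda^*c$, where $\lambda^*>0$, and that its occupancy measure satisfies $\langle c,\mu^E\rangle=b$. Let $\widehat\Delta$ be any vector for which the expert is soft-optimal for $r^0+\widehat\Delta$, and put*
$$G=\max_{\mu\in\mathcal Q_P}\langle\widehat\Delta,\mu-\mu^E\rangle.$$
*Then $G>0$. Under $P$, the correction $U\widehat\Delta/G$ is safe for every reward and earns at least $\phi_1(v)$. Assumption 3.1 is not needed.*

## 5 Limits of Transfer: Fewer Corrections, Inexact Planners and More Constraints

### 5.1 Finitely Many Corrections

A correction with $n$ possible values needs $n$ planner calls per target, and these can run in parallel. Put
$$\theta=\frac{\pi}{n+2},\qquad \rho_n=\frac1{4\cos^2\theta},\qquad p_t=\frac{\sin(t\theta)}{2\cos\theta\,\sin((t+1)\theta)}\quad(0\le t\le n).$$

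**Theorem 5.1.** *Consider one constraint and $n\ge1$.*

*(i) The correction that equals $-p_ic/b$ with probability $p_i-p_{i-1}$, for $i=1,\dots,n$, is safe and has regret at most $\rho_n$.*

*(ii) If $0<b\le\gamma^2/6$, there is a problem with five states and two actions in which every safe correction with at most $n$ values has regret at least $\gamma\rho_n$. The targets used differ only in their dynamics.*

*Hence the minimax regret with $n$ values is $\rho_n$.*

For example, $\rho_1=1$, $\rho_2=1/2$, $\rho_3\approx0.382$ and $\rho_{10}\approx0.268$. For $n=2$, the rule chooses $-c/(2b)$ or $-c/b$ by a fair coin.

### 5.2 Inexact Planners

An *$\eta$-response* need only satisfy
$$\langle r+\Delta,\mu_\Delta\rangle\ge\max_{\mu\in\mathcal Q_P}\langle r+\Delta,\mu\rangle-\eta$$
for each value of $\Delta$. In this subsection, safety and regret range over all $\eta$-responses. The budget is not relaxed.

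**Theorem 5.2.** *For one constraint and $0<\eta\le1$, the minimax regret lies between*
$$\tfrac14+5\cdot10^{-7}\,\eta^{2/3}\qquad\text{and}\qquad\tfrac14+11\,\eta^{2/3}.$$
*The upper bound uses $\lceil\eta^{-1/3}\rceil$ corrections. The lower bound holds for every $\gamma$ and $b$ with $0<b\le\gamma/4$.*

Intuitively, a regret of $1/4+\xi^2$ leaves only $O(\xi^2)$ of the budget unused across a range of tasks of width $\xi$. A planner can spend this remainder by reversing nearly tied decisions, and doing so costs it only $O(\xi^3)$.

### 5.3 Several Constraints

Theorem 4.1 uses one random number for all constraints. Separate multipliers, or entirely different corrections, cannot improve its constant.

**Theorem 5.3.** *Let $k\ge2$, $\gamma,\delta\in(0,1)$ and $b>0$. Put $\beta=b/\gamma^2$ and assume $k\beta\le\delta$. There is a problem with $k+4$ states, two actions and $k$ constraints of budget $b$ in which every safe correction has the following properties.*

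*(i) On some target with $v\ge\gamma\delta$, a response earns at most*
$$\frac{1+2k^2\beta}{\gamma(1-\delta^2)}\cdot\frac{v^2}{k}.$$

*(ii) Its regret is at least $\gamma(1-2/k-k\beta)$.*

Letting $\gamma\to1$ and $\beta,\delta\to0$ shows that no guarantee $Cv^2$ with $C>1/k$ holds for all problems. Part (ii) gives the last row of Table 1.

## 6 Transfer Without Loss: Necessary and Sufficient Conditions

Fix $P$, and write $\mathcal Q=\mathcal Q_P$ and $\mathcal K=\mathcal K_P$. In this section we allow zero budgets and replace Assumption 3.1 by $\mathcal K\ne\varnothing$. A correction is *lossless* if, under $P$, it is safe and has zero regret for every reward.

The faces of $\mathcal Q$ are the sets obtained by forbidding some state-action pairs. They are therefore exactly the safe sets of hard constraints.

**Theorem 6.1.**

*(i) A lossless correction exists if and only if $\mathcal K$ is a Minkowski sum $\sum_Fw_FF$, where $w$ is a probability distribution on the nonempty faces of $\mathcal Q$.*

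*(ii) Suppose there is one constraint, and that it is nontrivial in the sense that*
$$\min_{\mu\in\mathcal Q}\langle c,\mu\rangle<b<\max_{\mu\in\mathcal Q}\langle c,\mu\rangle.$$
*Then a lossless correction exists if and only if the expected costs of deterministic stationary policies take exactly two values.*

Part (i) says that corrections reproduce exactly those constraints that are lotteries over hard constraints. By part (ii), as soon as three policies of this kind have different costs, transferring the cost is strictly better at every nontrivial budget.

## 7 Conclusion

**Summary.** For one soft constraint and targets with a fallback policy, the worst-case advantage of transferring a cost over transferring the best safe correction is one quarter of the reward range. Without randomization it is the whole range. We also quantified the effects of finitely many corrections, planning error and several constraints, and characterized when the advantage disappears under fixed dynamics.

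**Limitations and Future Work.** Safety here concerns expected cost, including the random draw. We assume an exact cost or, in Corollary 4.5, an exact IRC solution and unchanged dynamics. We do not study estimation from samples. The leading constant in Theorem 5.2 and the exact additive regret for $k\ge2$ remain open.

## A Proofs

### A.1 The Uniformly Scaled Penalty

**Lemma A.1.** *Let $R$ and $X$ be affine functions on a polytope, with $0\le R\le1$ and $\min X=0$. For $\lambda\in[0,1]$, let $\mu_\lambda$ maximize $R-\lambda X$. Then $\int_0^1X(\mu_\lambda)\,d\lambda\le1$. If $X(\mu^*)\le m$ with $m\ge1$, then also*
$$\int_0^1R(\mu_\lambda)\,d\lambda\ge\phi_m(R(\mu^*)).$$

*Proof.* The function $u(\lambda)=\max(R-\lambda X)$ is piecewise linear, nonincreasing and takes values in $[0,1]$. The line $t\mapsto R(\mu_\lambda)-tX(\mu_\lambda)$ lies below $u$ and touches it at $\lambda$. Hence, for all but finitely many $\lambda$,
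$$X(\mu_\lambda)=-u'(\lambda),\qquad R(\mu_\lambda)=u(\lambda)-\lambda u'(\lambda).$$
The first integral is therefore $u(0)-u(1)\le1$.

Put $w=u(1)\ge0$ and $v=R(\mu^*)$. Then $u(\lambda)\ge\max\{w,v-m\lambda\}$ on $[0,1]$, and $(v-w)/m\le1$. Integration by parts gives
$$\int_0^1R(\mu_\lambda)\,d\lambda=2\int_0^1u(\lambda)\,d\lambda-w\ \ge\ w+\frac{(v-w)_+^2}{m}.$$
Over $w\ge0$, the right side is smallest at $w=(v-m/2)_+$, where it equals $\phi_m(v)$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.1 with $R(\mu)=\langle r,\mu\rangle$, $X(\mu)=\sum_j\langle c_j,\mu\rangle/b_j$, $m=k$ and a constrained optimum $\mu^*$. Assumption 3.1 gives $\min X=0$. The terms of $X(\bar\mu)\le1$ are nonnegative, so every constraint holds. For $k\ge2$, the maximum of $v-v^2/k$ on $[0,1]$ is $1-1/k$. ∎

*Proof of Corollary 4.5.* As in Cao et al. (2021), the soft Bellman equations express both $r^0+\widehat\Delta$ and $r^0-\lambda^*c$ in the form $\alpha\log\pi^E+(E-\gamma P)V$. Subtracting gives
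$$\widehat\Delta=-\lambda^*c+(E-\gamma P)V'$$
for some $V'$. By the flow equations, the last term has the same inner product with every $\mu\in\mathcal Q_P$.

Let $c_{\min}=\min_{\mathcal Q_P}\langle c,\cdot\rangle$. Then $G=\lambda^*(b-c_{\min})>0$. Responses to $U\widehat\Delta/G$ maximize $\langle r,\mu\rangle-UX(\mu)$, where
$$X(\mu)=\frac{\langle c,\mu\rangle-c_{\min}}{b-c_{\min}}.$$
The constraint is $X\le1$, so Lemma A.1 with $m=1$ applies. ∎

### A.2 Lower Bounds Under a Change of Reward

In this subsection every state is absorbing. Unless stated otherwise, the response takes in each state $s$ the first action maximizing $r(s,\cdot)+\Delta(s,\cdot)$. Its behavior at $s$ does not depend on the rewards elsewhere.

*Proof of Theorem 4.2.* Use $N$ equally likely states and actions $0,\dots,N/2$. Set $c(s,0)=0$ and $c(s,m)=bN/m\le1$ for $m\ge1$.

Fix $m\ge1$. First give reward one to action $m$ in every state and zero to the other actions. Let $a_s$ be the probability that the response takes action $m$ at $s$. Its cost is at least $(b/m)\sum_sa_s$, so safety gives $\sum_sa_s\le m$. The set $I$ of the $m$ states with smallest $a_s$ therefore has $\sum_{s\in I}a_s\le m^2/N$.

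Now keep the rewards on $I$, and give every action outside $I$ the reward $t\in[0,1]$. Taking action $m$ on $I$ and action $0$ elsewhere costs exactly $b$ and maximizes the reward. With $q=m/N$, the optimum is $q+(1-q)t$. The response earns at most $q^2+(1-q)t$.

For $v=m/N\le1/2$, take $t=0$. For $v\ge1/2$, take $m=N/2$ and $t=2v-1$. ∎

**Remark A.2.** Favorable tie-breaking does not remove the regret of $1/4$. Replace the reward one by $R<1$. For all but countably many $R$, action $m$ is almost surely not tied for the maximum in any state. Then let $R\to1$.

*Proof of Corollary 4.3.* For $b\le1/2$, combine Theorem 4.1 with Theorem 4.2 for $N=2$.

Let $b\ge1/2$. Use $\Delta=0$ with probability $2b-1$, and $\Delta=-2Uc$ otherwise. The first branch costs at most one and earns at least $v$. By Lemma A.1 with $X=2\langle c,\cdot\rangle$ and $m=2b$, the second costs at most $1/2$ and earns at least $v-b/2$. The total cost is at most $b$, and the regret is at most $b(1-b)$.

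For the lower bound, use $N$ equally likely states, each with a free action and an action of cost one. If all costly actions have reward one and all free actions have reward zero, a safe response takes the costly ones with average probability at most $b$. Keep the reward only on the $\lfloor bN\rfloor$ states with the smallest probabilities. The regret is at least $(1-b)\lfloor bN\rfloor/N$. Let $N\to\infty$. ∎

*Proof of Proposition 4.4.* Let states $1$ and $2$ have initial probabilities $b$ and $1-b$. Action $0$ always has zero reward and cost. Action $1$ has costs $1$ and $b/(1-b)$ in the two states, and source rewards $1$ and $b/2$. Taking it in either state uses the whole budget. The expert therefore takes it in state $1$ only.

Consider the target where action $1$ has rewards $(1,1)$. It is almost surely still optimal in state $1$, so the response that breaks ties toward action $1$ spends the whole budget there. Safety implies that action $1$ is almost surely not optimal in state $2$. With rewards $(0,1)$, every response therefore earns zero, while $v=1-b$. ∎

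### A.3 Upper Bounds with Finitely Many Corrections

We have $p_0=0$ and $p_n=1$. The expression $p_t=\frac12\bigl(1-\tan\theta\cot((t+1)\theta)\bigr)$ shows that $p_t$ is strictly increasing. The identity $2\cos\theta\sin((t+1)\theta)=\sin(t\theta)+\sin((t+2)\theta)$ gives
$$1-p_t=\frac{\sin((t+2)\theta)}{2\cos\theta\sin((t+1)\theta)}.$$
Consequently,
$$p_t(1-p_{t-1})=\rho_n\quad(1\le t\le n),\qquad p_{n-t}=1-p_t,\qquad p_{1/2}>\tfrac16.\tag{1}$$
The last inequality uses $\sin(3\theta/2)<3\sin(\theta/2)$.

**Lemma A.3.** *Let $\eta\ge0$ and $\kappa=1+n\eta$. Choose $\Delta=-\kappa p_ic/b$ with probability $w_i=p_i-p_{i-1}$. This correction is safe for all $\eta$-responses and has regret at most $\rho_n+2n\eta$.*

*Proof.* Let $\mu_i$ be the response to the $i$th value, for $1\le i\le n$. Put $R_i=\langle r,\mu_i\rangle$ and $X_i=\kappa\langle c,\mu_i\rangle/b$. Define $R_0$ and $X_0$ in the same way from a constrained optimum, so $R_0=v$ and $X_0\le\kappa$.

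Let $u(p)=\max_\mu\langle r-\kappa pc/b,\mu\rangle$, which lies in $[0,1]$ for $p\ge0$. Then
$$u(p_{i-1})\ge R_i-p_{i-1}X_i\ge u(p_i)-\eta+w_iX_i.$$
Summing gives $\sum_iw_iX_i\le1+n\eta=\kappa$. This is safety.

The $\eta$-optimality of $\mu_i$ also gives $R_{i-1}-R_i\le p_i(X_{i-1}-X_i)+\eta$. Summation by parts and (1) yield
$$
\begin{aligned}
R_0-\sum_{i=1}^nw_iR_i&=\sum_{i=1}^n(1-p_{i-1})(R_{i-1}-R_i)\\
&\le\rho_n(X_0-X_n)+n\eta\\
&\le\rho_n\kappa+n\eta.
\end{aligned}
$$
Since $\rho_n\le1$, the claim follows. ∎

Taking $\eta=0$ proves Theorem 5.1(i).

For the upper bound in Theorem 5.2, note that $\rho_n=\frac14+\frac14\tan^2\theta$. Convexity of the tangent on $[0,\pi/3]$ gives $\tan\theta\le3\sqrt3/(n+2)$. With $n=\lceil\eta^{-1/3}\rceil\le2\eta^{-1/3}$, the regret is at most $\frac14+(\frac{27}4+4)\eta^{2/3}$.

### A.4 Lower Bounds Under a Change of Dynamics

Theorems 5.1(ii) and 5.3 use the same problem. It has an initial state $s_0$, a decision state $d$ and absorbing states $o,z_0,\dots,z_k$. The actions are *go* and *stop*. The reward is one at $(d,\text{go})$ and at every $z_j$, and zero elsewhere. For $j\ge1$, the cost $c_j$ is the indicator of $z_j$.

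Put $\beta=b/\gamma^2$. A target is specified by $q\in(0,1]$ and $x\in\mathbb R_+^k$ with $\|x\|_1\le1/\beta$:

- From $s_0$, both actions lead to $d$ with probability $q$ and to $o$ otherwise.
- From $d$, *stop* leads to $o$.
- From $d$, *go* leads to $z_j$ with probability $\beta x_j$ for each $j\ge1$, and to $z_0$ otherwise.

Stopping is free, so Assumption 3.1 holds. Going with probability $a$ earns $\gamma qa$ and has $j$th cost $bqax_j$.

Given $\Delta$, let $L(x)$ be the corrected optimal action value of *go* at $d$ minus that of *stop*. The values of absorbing states do not depend on $(q,x)$. Hence $L$ is affine in $x$ and independent of $q$.

Use the response that goes exactly when $L(x)>0$. Safety at $q=1$ gives
$$x_j\Pr(L(x)>0)\le1\qquad\text{for all }j\text{ and }x.\tag{2}$$
For $p\in[k\beta,1]$, put $f(p)=\Pr(L(\mathbf1/p)>0)$. On the target $q=p$, $x=\mathbf 1/p$, always going is safe. Thus
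$$v=\gamma p,\qquad \langle r,\bar\mu\rangle=\gamma p f(p).\tag{3}$$

*Proof of Theorem 5.1(ii).* Here $k=1$ and $\beta\le1/6$. Suppose the regret is $\gamma\rho$ with $\rho<\rho_n$. By (2) and (3),
$$1-\rho/p\le f(p)\le p\qquad(\beta\le p\le1).$$
Together with (1), this gives
$$f(p_t)\ge1-\rho/p_t>p_{t-1}\qquad(1\le t\le n).\tag{4}$$

Consider the values of $\Delta$ that have positive probability. Call one *early* if it goes at $p=\beta$, and *late* otherwise. Since $L$ is affine, each value changes its decision at most once as $p$ increases. Therefore, whenever $f$ strictly increases between two points, some late value switches to *go* and stays there. The early values have total probability $f(\beta)\le\beta$.

*Case 1: there is no early value.* Choose $p'\in(\max\{\beta,p_{n-1}\},1)$ with $1-\rho/p'>p_{n-1}$, which is possible by (4) at $t=n$. Using $f(\beta)=0$, (4) and $f(p)\le p$, we see that $f$ strictly increases at each of the $n$ steps of the sequence
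$$\beta,\ p_1,\ \dots,\ p_{n-1},\ p'.$$
All values have therefore switched by $p'$. This gives $f(p')=1>p'$, a contradiction.

*Case 2: there is an early value.* There are then at most $n-1$ late values. By (4) and $f(p)\le p$, the function $f$ strictly increases at each of the $n-1$ steps of
$$p_{1/2},\ p_{3/2},\ \dots,\ p_{n-1/2}.$$
These points exceed $\beta$ by (1). All late values thus go at the last point, so $f(p_{n-1/2})\ge1-\beta\ge5/6$. But $f(p_{n-1/2})\le p_{n-1/2}=1-p_{1/2}<5/6$, a contradiction. ∎

*Proof of Theorem 5.3.* Let $B$ be the event that $L(e_j/\beta)>0$ for some $j$, where $e_j$ is the $j$th unit vector. By (2), $\Pr(B)\le k\beta$.

Outside $B$ there are two possibilities. If $L(0)\le0$, then $L\le0$ on the whole simplex of allowed $x$. If $L(0)>0$, then
$$L(x)=L(0)\Bigl(1-\sum_j\lambda_jx_j\Bigr)\quad\text{with all }\lambda_j\ge\beta.$$
Set every $\lambda_j=\infty$ on $B$ and when $L(0)\le0$. Put $\Lambda=\sum_j\lambda_j$. Then
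$$f(p)\le\Pr(\Lambda<p)+k\beta.\tag{5}$$

We have $\Pr(\lambda_j<p)\le p$ for every $p>0$. For $p\le\beta$ the probability is zero, and for $p>\beta$ this follows from (2) at $x=e_j/p$. Hence, for $t>0$,
$$\int_0^t\Pr(\Lambda<p)\,dp=\mathbb E(t-\Lambda)_+\le\sum_j\mathbb E(t/k-\lambda_j)_+\le\frac{t^2}{2k}.\tag{6}$$

For (i), combine (5) with (6) at $t=1$:
$$\int_\delta^1f(p)\,dp\le\frac{1+2k^2\beta}{2k}=\int_\delta^1\frac{1+2k^2\beta}{1-\delta^2}\cdot\frac pk\,dp.$$
At some $p\in[\delta,1]$, the left integrand is at most the right one. Apply (3) at this $p$.

For (ii), monotonicity and (6) at $t=2$ give
$$\Pr(\Lambda<1)\le\int_1^2\Pr(\Lambda<p)\,dp\le2/k.$$
Apply (5) and (3) at $p=1$. ∎

### A.5 The Lower Bound for Inexact Planners

*Proof of the lower bound in Theorem 5.2.* Put
$$\xi=10^{-3}\eta^{1/3},\qquad N=\lceil2/\xi^2\rceil,\qquad A=\lceil4/\xi\rceil.$$

**The problem.** There are $A$ actions and $N$ equally likely initial states $d_i$, called branches. There are absorbing states $z_{i,a}$, one for each branch and action, and one further absorbing state $z$. The cost is the indicator of $z$.

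Ordinarily, action $a$ leads from $d_i$ to $z_{i,a}$ and earns nothing. A target may *activate* branch $i$ with a special action $a$ and a parameter $x\in[0,4]$. This action then leads to $z$ with probability $bx/\gamma\le1$, and to $z_{i,a}$ otherwise. The reward is one at $(d_i,a)$ and $z_{i,a}$, and is always one at $z$. Starting from $d_i$, the special action has normalized reward one and cost $bx$. All other actions are free, so Assumption 3.1 holds.

Given $\Delta$, let $L_{i,a}(x)$ be the normalized corrected optimal value of the special action at $d_i$, minus that of the best other action. It is affine in $x$ and does not depend on the other branches.

Let $W_{i,a}$ be the best normalized return from $\Delta$ alone when action $a$ leads from $d_i$ to $z_{i,a}$. Then
$$L_{i,a}(0)=1+W_{i,a}-\max_{a'\ne a}W_{i,a'}.$$
So for each $i$ and $\Delta$,
$$L_{i,a}(0)\le1\quad\text{for all but at most one action }a.\tag{7}$$

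Let the *exact response* take a special action precisely when its gap $L$ is positive, and otherwise the best other action. For $p\in[1/4,1]$, define $f(p)=\Pr(L_{i,a}(1/p)>0)$, with $i$ and $a$ uniform and independent of $\Delta$.

Suppose that $\Delta$ is safe and has regret at most $1/4+\xi^2/2$. We construct an unsafe $\eta$-response.

**Step 1: little budget is left.** Activate every branch with $x=1/p$ and a uniform special action. The exact response has average cost $bf(p)/p$, so $f(p)\le p$.

Next activate only a uniformly chosen set of $m=\lfloor pN\rfloor$ branches in the same way. The optimum is $m/N$, and the average regret is $(m/N)(1-f(p))$. Since $1/N\le\xi^2/2$, we obtain $p(1-f(p))\le1/4+\xi^2$. Therefore
$$p-\frac{(p-1/2)^2+\xi^2}{p}\le f(p)\le p.\tag{8}$$

From now on, use the following random target. Activate every branch independently, with a uniform special action $a_i$ and parameter $1/q_i$, where $q_i$ is independent of $a_i$ and uniform on $I=[1/2-\xi,1/2+\xi]$. By (8) and $q_i\ge1/4$, the exact response has average cost at least
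$$b(1-32\xi^2).\tag{9}$$

**Step 2: enough decisions are nearly tied.** Write $L_i=L_{i,a_i}$ and $q_\pm=1/2\pm\xi/2$. Call branch $i$ *eligible* if
$$L_i(1/q_-)\le0<L_i(1/q_+)\qquad\text{and}\qquad L_i(0)\le1.$$
Eligibility does not depend on $q_i$. By (7) and (8), its probability, averaged over $i$, is at least
$$f(q_+)-f(q_-)-1/A\ \ge\ \xi-\tfrac52\xi^2-\tfrac14\xi\ \ge\ \xi/2.$$

On an eligible branch, $L_i$ is strictly decreasing. Thus $L_i(x)=L_i(0)(1-\lambda_ix)$ with $0<L_i(0)\le1$ and $\lambda_i\in[q_-,q_+)$.

Put $\ell=500\xi^2\le\xi/2$. *Mark* an eligible branch if $q_i\in[\lambda_i-\ell,\lambda_i]$. This interval lies in $I$, so an eligible branch is marked with probability $\sigma=\ell/(2\xi)=250\xi$. On a marked branch,
$$-4\ell\le L_i(1/q_i)\le0.$$
The exact response declines the special action there, and taking it loses at most $4\ell$ from $d_i$.

**Step 3: reverse these decisions.** If at most $3\sigma N$ branches are marked, take the special action on all of them. Follow the exact response in every other respect. For every target and every $\Delta$, the loss in corrected return is at most
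$$3\sigma\cdot4\ell=1.5\cdot10^6\,\xi^3\le\eta.$$
This is therefore an $\eta$-response.

Given $\Delta$, the marks are independent, and each has probability at most $\sigma$. Condition also on branch $i$ being marked. By Markov's inequality, at most $2\sigma N$ other branches are marked with probability at least $1/2$. Since $\sigma N\ge1$, branch $i$ is then reversed.

The expected fraction of reversed branches is thus at least $\frac12\cdot\sigma\cdot\frac\xi2=62.5\,\xi^2$. Each reversal adds at least $b$ to the cost from that branch. By (9), the average cost is at least
$$b(1-32\xi^2+62.5\,\xi^2)>b.$$
Some target therefore has an unsafe $\eta$-response, a contradiction. The regret exceeds $1/4+\xi^2/2=1/4+5\cdot10^{-7}\eta^{2/3}$. ∎

### A.6 Transfer Without Loss

For a compact convex set $C$, write $h_C(r)=\max_{\mu\in C}\langle r,\mu\rangle$.

*Proof of Theorem 6.1(i).* Suppose $\mathcal K=\sum_Fw_FF$. For each face $F$, choose a vector $\Delta_F$ whose maximizers on $\mathcal Q$ form $F$. Scale it so that every vertex outside $F$ falls short of the maximum by more than one. For any reward in $[0,1]^{\mathcal S\times\mathcal A}$, the responses to $\Delta_F$ are then the maximizers of $r$ on $F$. Draw $\Delta_F$ with probability $w_F$. The resulting $\bar\mu$ lies in $\mathcal K$ and earns $\sum_Fw_Fh_F(r)=h_{\mathcal K}(r)$.

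Conversely, let $\Delta$ be lossless, and let $F_\Delta$ be the face on which it is maximized. Fix a reward $r$. For $t\in(0,1]$, let $\mu_{\Delta,t}$ be the first vertex, in a fixed order, that maximizes $tr+\Delta$. Safety and zero regret for the reward $tr$ give
$$\mathbb E\langle r,\mu_{\Delta,t}\rangle=h_{\mathcal K}(r).$$
For each $\Delta$ and all sufficiently small $t$, this vertex lies in $F_\Delta$ and maximizes $r$ there. Bounded convergence gives $h_{\mathcal K}(r)=\mathbb Eh_{F_\Delta}(r)$.

Occupancy measures have total mass one, so positive scaling and the addition of constants extend this identity to all vectors $r$. Support functions determine compact convex sets. Hence $\mathcal K=\sum_F\Pr(F_\Delta=F)\,F$. ∎

*Proof of Theorem 6.1(ii).* Write $c(\mu)=\langle c,\mu\rangle$.

*Sufficiency.* Suppose the vertex costs are $c_-<b<c_+$. Let $F_-$ be the face of minimum cost and put $t=(b-c_-)/(c_+-c_-)$. A convex combination of vertices is safe exactly when it puts weight at most $t$ on vertices of cost $c_+$. Hence $\mathcal K=t\mathcal Q+(1-t)F_-$, and part (i) applies.

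*Necessity.* Write $\mathcal K=\sum_{F\in\mathcal F}w_FF$ with all $w_F>0$, and put $m_F=\max_Fc$. Since $b$ lies between the extreme costs,
$$\sum_Fw_Fm_F=\max_{\mathcal K}c=b.\tag{10}$$

The edges at a vertex of a polytope generate its tangent cone. We use two standard consequences:

- **(a)** A face containing a vertex and all its neighbors is the whole polytope.
- **(b)** A vertex that does not minimize $c$ has a neighbor of strictly smaller cost.

A safe vertex is extreme in $\mathcal Q$ and belongs to $\sum_Fw_FF$, so it lies in every $F\in\mathcal F$. Conversely, the face $\bigcap_{F\in\mathcal F}F$ is contained in $\mathcal K$. It is therefore a proper face whose vertices are exactly the safe vertices. By (a), every safe vertex has an unsafe neighbor. Call an edge $[x,y]$ *crossing* if $c(x)\le b<c(y)$.

Take a crossing edge and its point $z$ of cost $b$. Write $z=\sum_Fw_Fz_F$ with $z_F\in F$. By (10), $c(z_F)=m_F$ for every $F$. Since the edge is a face of $\mathcal Q$, every $z_F$ lies on it. Moreover, $F\cap[x,y]$ is a face containing $x$, so it is either $\{x\}$ or the whole edge. Thus, for every crossing edge and every $F\in\mathcal F$,
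$$m_F=\begin{cases}c(y),&y\in F,\\ c(x),&y\notin F.\end{cases}\tag{11}$$

Let $x_0$ be a vertex of minimum cost $c_-<b$, and let $c_+>b$ be the cost of one of its unsafe neighbors. By (11), each $m_F$ equals $c_-$ or $c_+$. By (10), both values occur. Applying (11) again, every crossing edge has endpoint costs $c_-$ and $c_+$. In particular, every safe vertex has cost $c_-$.

Choose $F$ with $m_F=c_+$. It contains all safe vertices and, by (11), all crossing edges. It therefore contains $x_0$ and all its neighbors, so $F=\mathcal Q$ by (a). Hence no vertex costs more than $c_+$.

Finally, a cheapest unsafe vertex has a safe neighbor by (b). It lies on a crossing edge, so its cost is $c_+$. Every unsafe vertex therefore has cost $c_+$, and the vertex costs take exactly two values. ∎
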